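\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Gauss Nodes as Expansion Points in Entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Sch\"urmann's entropy estimators come from a Taylor
expansion about one point, and for even sample size $N$ they never overestimate
on average. We allow several expansion points and ask where they should be
placed. Suppose that about $N^\alpha$ classes are observed, $1/2<\alpha\le1$,
and that the small probabilities are densely spread and satisfy a mild tail
condition. Then the points belong at the nodes of a Gaussian quadrature rule,
whose order we determine up to a factor arbitrarily close to one. A choice made
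from the sample does as well, and gives a lower confidence bound which is
asymptotically valid uniformly over all distributions. No such bound that
ignores the class labels, linear or not, beats the rule of slightly higher
order. For Zipf laws with exponent strictly between 1 and 2 we obtain the
unavoidable deficit with its exact constant. For exponent 1 and $M=N^\gamma$
classes, $\gamma>1$, the best bound is, up to $o(1)$, the entropy with $1/p_i$
capped at $\frac14N\ln N\ln(M/N)$.

\bigskip

A small sample misses most rare classes, and therefore looks less random than
its source. Let $n_i$ be the frequency of class $i$ among $N$ independent
observations from $P=(p_1,p_2,\dots)$. Inserting $n_i/N$ for $p_i$ in
\[
H=-\sum_i p_i\ln p_i
\]
gives the naive estimate, whose mean lies below $H$. The corrections of Miller
\cite{miller} and Grassberger \cite{grass03} remove part of this bias.
Sch\"urmann \cite{sch04} expanded about an arbitrary point $\xi>0$ and found
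estimators of the single term $-p\ln p$ with the exact bias
\begin{equation}\label{b1}
b(\xi,p)=-p\int_0^{1-p/\xi}\frac{u^{N-1}}{1-u}\,du .
\end{equation}
The choice $\xi=\frac12$ is Grassberger's estimator. The choice $\xi=1$ gives
$\frac nN(\psi(N)-\psi(n))$, with $\psi$ the digamma function, which is also
the estimator of Zhang \cite{zhang,sch15}.

The bias (\ref{b1}) vanishes at $p=\xi$, and for even $N$ it is never positive.
The sum over the classes is then on average a lower bound for $H$, however many
classes there are. If their number is unknown, only such one-sided statements
are possible, because an unobserved tail can carry any amount of entropy. One
would like to move $\xi$ down to the rare probabilities, but for $\xi<\frac12$
the estimator grows exponentially in $n$. In \cite{sch04} the choice of $\xi$
is left to the application. Grassberger \cite{grass22} later gave each class
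its own point, the bias-free values being the unknown $p_i$ themselves.

Another line of work starts from the polynomial approximations of Paninski
\cite{paninski}. For $M$ classes, a sample of order $M/\ln M$ is necessary and
sufficient for fixed accuracy \cite{vv11}, and the minimax rate was found in
\cite{wy,jvhw}. Hao and Orlitsky \cite{ho} showed that, for every distribution
and up to a small additive error, $N$ observations can do as well as the naive
estimate does with order $N\ln N$ observations. In these works the matching
impossibility results concern specially constructed distributions, and hold up
to constant factors.

One-sided inference was studied in general by Donoho \cite{donoho}. For the
entropy, McAllester and Stratos \cite{ms} proved that a distribution-free lower
confidence bound cannot exceed $2\ln N+O(1)$. For the number of classes, lower
bounds from moment problems and Gaussian quadrature go back to Harris
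\cite{harris}; see also \cite{ml,ds}. The entropy estimator of Chao, Wang and
Jost \cite{cwj} uses singletons and doubletons in a similar spirit.

This suggests the following question. If every term is expanded about several
points at once, where should the points lie, and how many can the sample
support? We shall find that the answer also determines how much entropy any
label-invariant method can certify at a given distribution, provided that its
rare probabilities are regular in the sense defined below. The constants are
sharp, and for Zipf laws they are explicit. Our impossibility proof follows the
plan of Valiant and Valiant \cite{vv11}, who combined moment matching at the
zeros of orthogonal polynomials with a normal approximation.

We begin with the bias. For a polynomial $\omega(x)=\prod_{j=1}^r(1-x/\xi_j)$
with $r\ge1$ and all $\xi_j>0$, put
\begin{equation}\label{g}
g_\omega(x)=\omega(x)\int_0^\infty\frac{dt}{(x+t)\,\omega(-t)},\qquad x>0 .
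\end{equation}
This is the classical remainder for interpolation of the logarithm.

\medskip\noindent
{\bf Theorem 1:} {\it The function $-\ln x-g_\omega(x)$ is a polynomial of
degree less than $r$. If $r\le N$, there is a unique estimator
$\hat h(\omega,n)$ such that, for $n$ binomial with parameters $N$ and $p$,
\[
\E[\hat h(\omega,n)]=-p\ln p-p\,g_\omega(p),\qquad 0<p\le1 .
\]
It satisfies $\hat h(\omega,0)=0$. Its bias is never positive if $\omega\ge0$
on $[0,1]$, and it equals (\ref{b1}) if $\omega(x)=(1-x/\xi)^N$.}

\medskip\noindent
{\bf Proof:} We have
\[
-\ln x-g_\omega(x)=\int_0^\infty
\Big(\frac{\omega(-t)-\omega(x)}{(x+t)\,\omega(-t)}-\frac1{1+t}\Big)dt ,
\]
and the integrand is a polynomial in $x$ of degree less than $r$. After
multiplication by $x$ we get a polynomial of degree at most $N$ which vanishes
at zero. The $\hat h(\omega,n)$ are its coefficients in the basis
$\binom Nnx^n(1-x)^{N-n}$. The sign is clear from (\ref{g}), and (\ref{b1})
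follows on substituting $u=(\xi-p)/(\xi+t)$. \hfill$\Box$

\medskip
From now on an estimator is any function of the unordered list of nonzero
frequencies, as in \cite{ms}. A sequence of estimators $\tilde L$ is a
{\it lower bound of level} $\delta$ if
\[
\limsup_{N\to\infty}\ \sup_Q\ \Prob_Q\big(\tilde L>H(Q)\big)\le\delta ,
\]
where $Q$ runs over all distributions on countably many classes.

Put $\lambda_i=Np_i$ and $\Lambda=(\ln N)^2$. We describe the rare classes by
the measure $\nu$ which has, for each $i$ with $0<\lambda_i\le\Lambda$, an atom
of mass $\lambda_i$ at the point $\lambda_i$. If $\nu$ has more than $k$
support points, its $k$-point Gauss rule consists of nodes
$0<x_1<\dots<x_k<\Lambda$ and weights $w_j>0$ which integrate all polynomials
of degree less than $2k$ exactly \cite{szego}. Its error for the logarithm is
\[
D_k(\nu)=\sum_{j=1}^kw_j\ln x_j-\int\ln\lambda\,d\nu .
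\]
For $\tau>0$ we define
\begin{equation}\label{Delta}
\Delta(\tau)=\frac{D_k(\nu)}N\qquad\text{with}\qquad
k=\Big\lceil\tfrac12\sqrt{\tau\Lambda\ln N}\,\Big\rceil .
\end{equation}
The distribution $P$ may depend on $N$. We call it {\it regular of index}
$\alpha$ if
\begin{itemize}
\item[(R1)] $\#\{i:\lambda_i>1\}+\sum_{\lambda_i\le1}\lambda_i\ln(e/\lambda_i)
\le N^{\alpha+o(1)}$;
\item[(R2)] uniformly over the subintervals of $[0,3\Lambda]$ of length
$1/\Lambda$, each contains at least $N^{\alpha-o(1)}$ of the $\lambda_i$.
\end{itemize}

Next we let the sample choose the points. Let $N$ be large, and put
$m=\lfloor N/(\ln N)^{1/4}\rfloor$ and $W(p)=(1-p)^m$. Call a polynomial $A$
{\it admissible} if $A(0)=1$, $1\le\deg A\le\Lambda$ and all its zeros are
positive. For admissible $A$ set
\begin{gather*}
\omega_A(p)=W(p)\,A(Np)^2,\qquad \hat H_A=\sum_i\hat h(\omega_A,n_i),\\
v_A(n)=N\big[\hat h(\omega_A,n)-\hat h(W,n)\big],\qquad
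V_A=\sum_{n=1}^Nn\,|v_A(n)| .
\end{gather*}
Thus $m$ expansion points stay at $1$, and the others move in pairs. With $K$
the number of observed classes, our estimator is
\begin{equation}\label{L}
\hat L=\sup_A\Big\{\hat H_A-\frac{\Lambda\sqrt K}{N}\,V_A\Big\}
-\frac{\Lambda}{\sqrt N}.
\end{equation}
It uses no knowledge of $P$ or $\alpha$. The value $+\infty$ is allowed.

\medskip\noindent
{\bf Theorem 2:} {\it The estimator $\hat L$ is a lower bound of level $0$. Let
$P$ be regular of index $\alpha\in(\frac12,1]$, and fix $\tau>0$,
$\tau\ne\alpha$. Then $\Delta(\tau)=N^{\alpha-1+o(1)}$, and there is
$\eta=\eta(\alpha,\tau)>0$ such that:

(a) If $\tau<\alpha$, then
\[
\Prob_P\big(\hat L\ge H(P)-\Delta(\tau)-N^{\alpha-1-\eta}\big)\to1 .
\]

(b) If $\tau>\alpha$, then every lower bound $\tilde L$ of level $\delta$
satisfies
\[
\Prob_P\big(\tilde L> H(P)-\Delta(\tau)+N^{\alpha-1-\eta}\big)\le\delta+o(1).
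\]}

\noindent
In (b) the competitor may be designed for the particular $P$ in question.

\medskip\noindent
{\bf Proof:} Throughout, $k$ is given by (\ref{Delta}), so that
$4k^2/\Lambda=(\tau+o(1))\ln N$. We write $\|\cdot\|$ for the maximum norm on
$[0,\Lambda]$ and $C$ for absolute constants.

\smallskip
{\it Step 1: the Gauss rule.} Let $\tilde A$ have degree between $1$ and $k$,
positive zeros and $\tilde A(0)=1$. By Theorem 1 the rule is exact for
$-\ln\lambda-g_{\tilde A^2}$. Hence
\begin{equation}\label{min}
\int g_{\tilde A^2}\,d\nu=D_k(\nu)+\sum_jw_j\,g_{\tilde A^2}(x_j)\ge D_k(\nu),
\end{equation}
with equality for $A(\lambda)=\prod_j(1-\lambda/x_j)$. This extremal property
is classical \cite{bd}. For this $A$ we write $g=g_{A^2}$ and
$F=-\ln\lambda-g$.

In the rest of this step we use only two consequences of regularity:
\begin{equation}\label{spread}
\int(1+|\ln\lambda|)\,d\nu\le N^{\alpha+o(1)},\qquad
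\nu(J)\ge N^{\alpha-o(1)}
\end{equation}
for all intervals $J\subset[0,\Lambda]$ of length $2/\Lambda$. The second is
(R2) applied to the right half of $J$. For a polynomial $R$ of degree at most
$2k$, Markov's inequality gives
$\|R'\|\le8k^2\Lambda^{-1}\|R\|=O(\ln N)\|R\|$. So $|R|\ge\|R\|/2$ on one such
interval, and
\begin{equation}\label{sup}
\|R\|\le N^{-\alpha+o(1)}\int|R|\,d\nu .
\end{equation}
Since $\int g\,d\nu=D_k(\nu)\le\int\ln(\Lambda/\lambda)\,d\nu\le
N^{\alpha+o(1)}$, we obtain in particular
\begin{equation}\label{F}
\|F\|\le N^{o(1)} .
\end{equation}
To bound $D_k$ from below, let $\rho=|A'(0)|=\sum_j1/x_j\ge1/\Lambda$. Then
$A(-t)\le e^{\rho t}$, and the range $t\le1/\rho$ in (\ref{g}) gives
$g\ge A^2/(2e^2\Lambda\rho)$ on $(0,\Lambda]$. Moreover
$\|A^2\|\ge\|A\|\ge\rho\Lambda/(2k^2)$ by Markov's inequality. Now (\ref{sup})
with $R=A^2$ gives $D_k\ge N^{\alpha-o(1)}$. This proves
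$\Delta(\tau)=N^{\alpha-1+o(1)}$.

We also need the growth of $R$ at complex arguments. Write
$\lambda=\Lambda\sin^2\theta$ with $\theta=a+ib$. Then $R$ is a trigonometric
polynomial of degree at most $4k$ in $\theta$, so
$|R(\lambda)|\le\|R\|e^{4k|b|}$. From $|\sin\theta|^2=\sin^2a+\sinh^2b$ and
$\im\sin\theta=\cos a\sinh b$ we get
\begin{align}
|R(\lambda)|&\le\|R\|\exp\big(4k\sqrt{|\lambda|/\Lambda}\big)
&&\text{for all }\lambda,\label{gr1}\\
|R(\lambda)|&\le\|R\|\exp\big(4k\,|\im\sqrt\lambda|\big/
\sqrt{\Lambda-|\lambda|}\big)&&\text{for }|\lambda|<\Lambda.\label{gr2}
\end{align}

\smallskip
{\it Step 2: validity of $\hat L$.} Let the distribution be arbitrary, and let
$\Phi_n$ be the number of classes with frequency $n$. The events
$\{n_i\ge n\}$ are pairwise negatively correlated. Hence
$\#\{i:n_i\ge n\}$ has variance at most $\E K$ for $n\ge1$, and
$\Var\Phi_n\le4\E K$. By Chebyshev's inequality,
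$|\Phi_n-\E\Phi_n|\le n\sqrt{\Lambda\E K}$ for all $n\ge1$, except with
probability $O(1/\Lambda)$. With the same exception $\E K\le\Lambda K$. This is
trivial if $\E K\le\Lambda$, and otherwise $\Prob(K<\E K/2)\le4/\Lambda$.

By uniqueness in Theorem 1, $\hat H_0=\sum_i\hat h(W,n_i)$ is the average of
the estimator with $\xi=1$ over all subsamples of size $m$. Changing one
observation affects a fraction $m/N$ of them, each by $O(m^{-1}\ln m)$. The
Efron--Stein inequality gives $\Var\hat H_0=O(\Lambda/N)$.

Since $\hat H_A=\hat H_0+N^{-1}\sum_nv_A(n)\Phi_n$, we conclude that with
probability $1-O(1/\Lambda)$, uniformly in the distribution,
\begin{equation}\label{dev}
|\hat H_A-\E\hat H_A|\le\frac{\Lambda\sqrt K}NV_A+\frac\Lambda{\sqrt N}
\qquad\text{for all admissible }A .
\end{equation}
As $\E\hat H_A\le H$ by Theorem 1, this implies $\hat L\le H$.

\smallskip
{\it Step 3: proof of (a).} Take the polynomial $A$ of the Gauss nodes, which
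is admissible for large $N$. Put $n_0=(\ln N)^{7/4}$. Uniformly for
$x\ge n_0$,
\begin{equation}\label{damp}
\ln N+k\sqrt{x/\Lambda}=o(xm/N).
\end{equation}
By (\ref{g}) and $W(-t)\ge1$ we have $g_{\omega_A}(p)\le W(p)\,g(Np)$. The
classes with $\lambda_i\le\Lambda$ therefore contribute at most $\Delta(\tau)$
to $H-\E\hat H_A$. For $\lambda>\Lambda$ we have $g(\lambda)\le|F(\lambda)|$,
and (\ref{F}), (\ref{gr1}), (\ref{damp}) give
$W(\lambda/N)g(\lambda)\le e^{-\lambda m/(2N)}\le1/N$. Thus
\begin{equation}\label{bias}
\E\hat H_A\ge H-\Delta(\tau)-1/N .
\end{equation}

It remains to bound $V_A$. By Theorem 1, $\E[v_A(n)]=(1-p)^m\,\Pi(Np)$, where
\[
\Pi(\lambda)=\lambda\int_0^\infty
\frac{1-A(\lambda)^2/A(-t)^2}{(\lambda+t)(1+t/N)^m}\,dt
=\sum_{j=1}^{2k}a_j\lambda^j .
\]
Using $(1+t/N)^m\ge1+tm/N$ and splitting at $t=1$, we find
$|\Pi(\lambda)/\lambda|\le\ln(1+1/\lambda)+N/m+g(\lambda)$ for $\lambda>0$.
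Applying (\ref{sup}) to $\Pi/\lambda$ gives $\|\Pi\|\le N^{o(1)}$. As in
\cite{sch04}, we pass to the variable $\Theta=p/(1-p)$. With $N'=N-m$,
\begin{equation}\label{gen}
\sum_n\binom Nnv_A(n)\,\Theta^n
=(1+\Theta)^{N'}\,\Pi\Big(\frac{N\Theta}{1+\Theta}\Big).
\end{equation}
In particular $v_A(n)=0$ for $n>N'$. For $n_0<n\le N'$, comparing coefficients
gives
\[
|v_A(n)|\le\frac{\binom{N'}n}{\binom Nn}\sum_j|a_j|\Big(\frac{Nn}{N'}\Big)^j
\le2k\,e^{-nm/N}\max_{|\lambda|=2n}|\Pi(\lambda)|\le e^{-nm/(2N)},
\]
by (\ref{gr1}) and (\ref{damp}). These $n$ contribute $o(1)$ to $V_A$.

For $1\le n\le n_0$ we apply Cauchy's estimate to (\ref{gen}) on the circle
$|\Theta|=n/N'$. Put $z=N'\Theta$, $\lambda=N\Theta/(1+\Theta)$ and
$y=|\im\sqrt\lambda|$. On this circle $|\lambda|\le2n_0$,
$|1+\Theta|^{N'}\le e^{\re z+o(1)}$ and $z=(N'/N)\lambda+o(1)$. Since
$|\lambda|-\re\lambda=2y^2$, we get $n-\re z=2(N'/N)y^2+o(1)$. Also
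$\binom Nn(n/N')^n\ge e^n/(C\sqrt n)$ by Stirling's formula. Hence (\ref{gr2})
yields
\[
|v_A(n)|\le N^{o(1)}\max_{y\ge0}\,
\exp\Big(\frac{4ky}{\sqrt{\Lambda-2n_0}}-\frac{2N'}Ny^2\Big)
=N^{o(1)}e^{(2+o(1))k^2/\Lambda}=N^{\tau/2+o(1)} .
\]
So $V_A\le N^{\tau/2+o(1)}$. By (R1),
$\E K\le\sum_i\min(1,\lambda_i)\le N^{\alpha+o(1)}$, and $K\le\Lambda\E K$ with
probability tending to one. Now (\ref{dev}) and (\ref{bias}) show that, with
probability tending to one,
\[
\hat L\ge H-\Delta(\tau)-N^{(\alpha+\tau)/2-1+o(1)}-N^{-1/2+o(1)} .
\]
This proves (a) for any $\eta<\min\{(\alpha-\tau)/2,\ \alpha-\frac12\}$.

\smallskip
{\it Step 4: a distribution of smaller entropy.} Let $\tau>\alpha$, fix
$0<\varepsilon<\min\{(\tau-\alpha)/2,\ \alpha/8\}$, and put
$d=\lfloor2\Lambda\rfloor$. For each $n=1,\dots,d$ we reserve a group of
$\lfloor N^{\alpha-\varepsilon}\rfloor$ classes with
$\lambda_i\in(n-\frac12,n]$, which is possible by (R2). Let $\nu'$ be $\nu$
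without the reserved classes. It still satisfies (\ref{spread}). From now on
$x_j,w_j$ and $g$ belong to the Gauss rule of $\nu'$. By (\ref{min}) for $\nu$
and (\ref{F}) for $\nu'$,
\[
D_k(\nu)\le\int g\,d\nu\le D_k(\nu')+N^{\alpha-\varepsilon+o(1)} .
\]
To obtain $Q$, remove from $P$ the classes which make up $\nu'$. For each $j$
insert $\lfloor w_j/x_j\rfloor$ classes of probability $x_j/N$, and one class
of probability $r_j/N$, where $r_j=w_j-x_j\lfloor w_j/x_j\rfloor$. The total
mass is unchanged, and
\[
N\big(H(P)-H(Q)\big)=D_k(\nu')-\sum_jr_j\ln(x_j/r_j)\ge D_k(\nu')-k\Lambda .
\]
Hence $H(Q)\le H(P)-\Delta(\tau)+N^{\alpha-1-\varepsilon/2}$ for large $N$.
Claim (b), with $\eta=\varepsilon/2$, follows once we show that the laws of the
unordered frequencies under $P$ and $Q$ have total variation distance $o(1)$.

\smallskip
{\it Step 5: $P$ and $Q$ cannot be told apart.} We may take a Poisson sample
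size with mean $\kappa N$, where $\kappa=1+N^{-1/3}$. Indeed, it exceeds $N$
with probability tending to one, and a random subsample of size $N$ can be
drawn without knowing the labels. The frequencies are now independent with laws
$\Poi(\kappa\lambda_i)$. Classes which are neither exchanged nor reserved have
the same law in both cases and can be dropped. Put
\begin{equation}\label{fn}
f_n(\lambda)=\frac{\Prob(\Poi(\kappa\lambda)\ge n)}\lambda
=\kappa\int_0^1e^{-\kappa u\lambda}\frac{(\kappa u\lambda)^{n-1}}{(n-1)!}\,du .
\end{equation}
By this formula, the probability that some exchanged class has frequency above
$d$ is at most $\kappa N\,\Prob(\Poi(\kappa\Lambda)\ge d)=o(1)$. Outside this
event, the exchanged classes of $P$ are described by the vector
$X\in\mathbb Z^d$, where $X_n$ counts those with frequency at least $n$. Define
$X'$ in the same way for $Q$.

In the $n$-th reserved group we disclose all classes whose frequency is not
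$n-1$ or $n$, together with their frequencies. This information has the same
law under $P$ and $Q$ and is independent of $X$ and $X'$. A class stays hidden
with probability at least $1/(C\sqrt d)$, and then has frequency $n$ with
conditional probability in $[\frac13,\frac23]$. Let $Z_n$ count the hidden
classes of group $n$ with frequency $n$. Given the disclosed information, the
$Z_n$ are independent sums of independent indicators. With probability tending
to one, all have variance at least $s^2=N^{\alpha-2\varepsilon}$. The unordered
frequencies are determined by the disclosed information and $X+Z$. So it
suffices to compare $X+Z$ with $X'+Z$ for such $Z$.

A sum of independent indicators with variance $\sigma^2$ is within $C/\sigma$,
in total variation, of a normal variable with the same mean and variance
rounded to the nearest integer \cite[Theorem 7.1]{cgs}. Rounding commutes with
adding $X$. At a cost $Cd/s=o(1)$ we may therefore replace $Z$ by a normal
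vector $G$ with independent coordinates of variance at least $s^2$. For a Borel
set $S$, the partial derivatives of order $j\le3$ of
$\varphi(x)=\Prob(x+G\in S)$ are bounded by $Cs^{-j}$.

The vector $X$ is a sum of independent vectors with entries $0$ and $1$, one
for each class, and the $i$-th is nonzero with probability at most
$\kappa\lambda_i$. Following Lindeberg, replace them one at a time by normal
vectors with the same mean and covariance. By Taylor's formula this changes
$\E\varphi(X)$ by at most
\[
Cd^3s^{-3}\,\nu'((0,\Lambda])\le N^{-\alpha/2+3\varepsilon+o(1)}=o(1),
\]
and the same holds for $X'$. Let $\mu,\mu'$ be the means and $\Sigma,\Sigma'$
the covariance matrices of $X,X'$. Interpolating linearly between the
parameters of the two normal laws, we get, uniformly in $S$,
\begin{equation}\label{tv}
|\E\varphi(X)-\E\varphi(X')|\le\frac Cs\sum_n|\mu_n-\mu_n'|
+\frac C{s^2}\sum_{l,n}|\Sigma_{ln}-\Sigma'_{ln}|+o(1).
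\end{equation}
Here $\mu_n=\int f_n\,d\nu'$ and
$\Sigma_{ln}=\int(f_{\max(l,n)}-\lambda f_lf_n)\,d\nu'$. Up to a rounding error
$O(k)$, the primed quantities are the Gauss sums of the same functions.

We approximate these functions by polynomials. Let $f$ be entire with
$|f(\lambda)|\le C(1+|\lambda|)e^{\beta(|\lambda|-\re\lambda)}$, where
$1\le\beta\le3$. Expand $f(\Lambda\sin^2\theta)=\sum_jc_j\cos2j\theta$. On the
lines $\im\theta=\pm b$ we have $|\lambda|-\re\lambda\le2\Lambda\sinh^2b$.
Shifting the contour gives, for $0<b\le1$,
\[
\sum_{j\ge2k}|c_j|\le\frac{C\Lambda}b\exp\big(2\beta\Lambda\sinh^2b-4kb\big).
\]
For $b=k/(\beta\Lambda)$, which tends to zero, this is
$N^{-\tau/(2\beta)+o(1)}$. The terms with $j<2k$ form a polynomial in $\lambda$
of degree less than $2k$, for which the Gauss rule is exact. By (\ref{fn}) we
may take $\beta=\kappa$ for $f_n$ and $\beta=2\kappa$ for $\lambda f_lf_n$.
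Therefore
\[
|\mu_n-\mu'_n|\le N^{\alpha-\tau/2+o(1)}+O(k),\qquad
|\Sigma_{ln}-\Sigma'_{ln}|\le N^{\alpha-\tau/4+o(1)}+O(k).
\]
Since $2\varepsilon<\tau-\alpha$ and $8\varepsilon<\tau$, the right side of
(\ref{tv}) tends to zero. \hfill$\Box$

\medskip
For Zipf laws the quadrature error can be evaluated, and the two halves of
Theorem 2 meet. We write $I_{-\alpha}$ for the modified Bessel function.

\medskip\noindent
{\bf Theorem 3:} {\it Let $\tilde L$ be any lower bound of level $\delta$, and
let $\varepsilon>0$.

(i) Let $P$ be fixed, with $p_i=c\,i^{-1/\alpha}$ for all large $i$, where
$c>0$ and $\frac12<\alpha<1$. Put
\[
\Delta^*=\frac{2\alpha c^\alpha}{1-\alpha}\,(\alpha N\ln N)^{\alpha-1}
\int_0^\infty\frac{u^{1-2\alpha}}{I_{-\alpha}(u)^2}\,du .
\]
Then $(H-\hat L)/\Delta^*\to1$ in probability, and
$\Prob\big(\tilde L>H-(1-\varepsilon)\Delta^*\big)\le\delta+o(1)$.

(ii) Let $p_i\propto1/i$ for $i\le M=\lfloor N^\gamma\rfloor$, with $\gamma>1$
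fixed. Put
\[
H^*=\sum_ip_i\ln\min\Big\{\frac1{p_i},\,N^*\Big\},\qquad
N^*=\frac14\,N\ln N\,\ln\frac MN .
\]
Then $\hat L-H^*\to0$ in probability, and
$\Prob(\tilde L>H^*+\varepsilon)\le\delta+o(1)$.}

\medskip\noindent
{\bf Proof:} Counting the classes in an interval shows that the distributions
are regular, of index $\alpha$ and $1$ respectively. We compute $\Delta(\tau)$
for fixed $\tau$. The claims then follow from Theorem 2 by letting $\tau$
approach the index from either side, part (b) being applied also to $\hat L$.

\smallskip
\underline{Exponent $1/\alpha$}: Let
$d\nu_0=\alpha(cN)^\alpha\lambda^{-\alpha}d\lambda$ on $(0,\Lambda]$. It also
satisfies (\ref{spread}). For large $N$ and $\lambda\le\Lambda$, the number of
$\lambda_i$ above $\lambda$ differs from $(cN/\lambda)^\alpha$ by at most one.
Hence $|\int g\,d(\nu-\nu_0)|$ is at most the supremum plus the total variation
of $\lambda g(\lambda)$ on $(0,\Lambda]$. If $g$ belongs to the Gauss rule of
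either measure, this is at most $N^{o(1)}$ by (\ref{F}). Using (\ref{min}) in
both directions and rescaling,
\[
D_k(\nu)=\alpha(cN)^\alpha\Lambda^{1-\alpha}e_k+O(N^{o(1)}),
\]
where $e_k$ is the Gauss error for $x^{-\alpha}dx$ on $[0,1]$. Taking
$\tilde A=(1-x)^k$ in (\ref{min}), for which
$g_{\tilde A^2}=\sum_{j\ge2k}(1-x)^j/j$, shows that $e_k\to0$.

The orthogonal polynomials are the Jacobi polynomials
$A_k(x)={}_2F_1(-k,k+1-\alpha;1-\alpha;x)$. The absolute values $\ell_k$ of
their leading coefficients satisfy $\ell_{k+1}/\ell_k\to4$, and \cite{szego}
\[
h_k=\int_0^1A_k^2\,x^{-\alpha}dx
=\frac1{2k+1-\alpha}\binom{k-\alpha}k^{-2}
\sim\tfrac12\Gamma(1-\alpha)^2k^{2\alpha-1}.
\]
Since $A_k$ is orthogonal to $(A_k(x)-A_k(-t))/(x+t)$, formula (\ref{g}) gives
\[
e_k=\int_0^\infty\frac{dt}{A_k(-t)}\int_0^1\frac{A_k(x)}{x+t}\,x^{-\alpha}dx .
\]
Again by orthogonality, the integral of
$[A_k(x)A_{k+1}(-t)-A_{k+1}(x)A_k(-t)]/(x+t)$ against $x^{-\alpha}dx$ equals
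$h_k\ell_{k+1}/\ell_k$. Thus
\[
e_k-e_{k+1}=h_k\,\frac{\ell_{k+1}}{\ell_k}
\int_0^\infty\frac{dt}{A_k(-t)A_{k+1}(-t)} .
\]
The hypergeometric series shows that $A_k(-t)\ge1+k^2t$. It also shows that, at
$t=u^2/(4k^2)$, both factors in the denominator tend to
$\Gamma(1-\alpha)(u/2)^\alpha I_{-\alpha}(u)$. Let $\mathcal I$ be the integral
in the definition of $\Delta^*$. Dominated convergence gives
$e_k-e_{k+1}\sim4^\alpha k^{2\alpha-3}\,\mathcal I$, and summation gives
$e_k\sim2(2k)^{2\alpha-2}\,\mathcal I/(1-\alpha)$. Therefore
$\Delta(\tau)\sim(\tau/\alpha)^{\alpha-1}\Delta^*$.

\smallskip
\underline{Exponent $1$}: Now $\lambda_i=B/i$ with $B\sim N/\ln M$. The total
mass of $\nu$ is $|\nu|\sim B\ln(M/N)$, while
$\nu((\Lambda^{-2},\Lambda])=O(B\ln\ln N)$. By exactness of the rule, its
smallest node is
\[
x_1=\min_{q\ne0,\ \deg q<k}\ \frac{\int\lambda q^2\,d\nu}{\int q^2\,d\nu}.
\]
Normalize $q$ by $\int_0^\Lambda q^2d\lambda=1$. Expansion in Legendre
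polynomials gives $\|q^2\|\le\sum_{j<k}(2j+1)/\Lambda=k^2/\Lambda$, and a
suitable $q$ attains this value at zero. Comparing sum and integral as above,
the numerator is $B(1+o(1))$ uniformly in $q$. The denominator is at most
$|\nu|k^2/\Lambda$. For the extremal $q$ it is asymptotic to this bound,
because Markov's inequality gives $q(\lambda)\sim q(0)$ on $[0,\Lambda^{-2}]$.
Hence
\[
x_1\sim\frac{B\Lambda}{|\nu|k^2}\sim\frac N{\tau N^*}.
\]
The Chebyshev--Markov--Stieltjes inequality $w_1\ge\nu((0,x_1])$ \cite{szego}
shows that $\sum_{j\ge2}w_j\le\nu((x_1,\Lambda])=O(B\ln\ln N)$. As
$\ln(\Lambda/x_1)=O(\ln\ln N)$,
\[
D_k(\nu)=\sum_jw_j\ln\frac{x_j}{x_1}+\int\ln\frac{x_1}\lambda\,d\nu
=\int_{(0,x_1]}\ln\frac{x_1}\lambda\,d\nu+O\big(B(\ln\ln N)^2\big).
\]
The last term is $o(N)$. So
$H-\Delta(\tau)=\sum_ip_i\ln\min\{1/p_i,\tau N^*\}+o(1)$, which differs from
$H^*$ by at most $|\ln\tau|+o(1)$. \hfill$\Box$

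\medskip
In case (i), the bias (\ref{b1}) with fixed $\xi\ge\frac12$ sums to a quantity
of order $N^{\alpha-1}$, so that several points gain the factor
$(\ln N)^{1-\alpha}$. Bessel functions enter for the same reason as in
one-sided approximation with power weights \cite{cl}. In case (ii), a fixed
$\xi\ge\frac12$ corresponds to a cap of order $N$, and the benchmark of
\cite{ho} to a cap of order $N\ln N$. The optimal cap is of order $N(\ln N)^2$.
The certified entropy exceeds that benchmark by $(1-1/\gamma+o(1))\ln\ln N$.

The proof of Theorem 2 can also be read as a trade-off between bias and
statistical error. For $\tau<\alpha$, the estimator $\hat H_A$ built on the
Gauss nodes of $P$ never overestimates on average and satisfies (\ref{bias}).
Its standard deviation is $o(\Delta(\tau))$ on every distribution with
$\E K\le N^{\alpha+o(1)}$. Conversely, take any estimator whose bias is never
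positive, and whose standard deviation is at most $\sigma$ at $P$ and at the
distribution $Q$ of Step 4. By Step 5 and Chebyshev's inequality its two means
differ by at most $4\sigma$ for large $N$. Hence, for $\tau>\alpha$, it
underestimates $H(P)$ on average by at least $(1-o(1))\Delta(\tau)-4\sigma$.

These results have limits. Some condition like (R2) is needed: the uniform
distribution on $N^3$ classes is integrated exactly by a single node, yet by
\cite{ms} its entropy cannot be certified. We have not treated
$\alpha\le\frac12$, where fluctuations of order $N^{-1/2}$ can no longer be
neglected. Finally, the statements are asymptotic, and the penalties in
(\ref{L}) were chosen for the proof and not tuned for small samples.

In conclusion, for regular distributions the choice of expansion points has a
definite answer once overestimation is ruled out. They should be placed in
pairs at the Gauss nodes of the rare probabilities, the sample supports about
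$\frac12\sqrt{\alpha\Lambda\ln N}$ such pairs below $\Lambda/N$, and the error
of that quadrature rule is the part of the entropy which cannot be certified
from the unordered frequencies.

\begin{thebibliography}{99}
\bibitem{miller} G. Miller, in H. Quastler, ed., {\it Information Theory in
Psychology}, pp. 95--100 (Free Press, Glencoe, IL 1955).
\bibitem{grass03} P. Grassberger, Phys. Lett. A {\bf 128}, 369 (1988);
arXiv:physics/0307138 (2003).
\bibitem{sch04} T. Sch\"urmann, Bias analysis in entropy estimation, J. Phys. A
{\bf 37}, L295 (2004).
\bibitem{zhang} Z. Zhang, Neural Computation {\bf 24}, 1368 (2012).
\bibitem{sch15} T. Sch\"urmann, A note on entropy estimation, arXiv:1503.05911
(2015).
\bibitem{grass22} P. Grassberger, On generalized Sch\"urmann entropy
estimators, arXiv:2111.11175 (2021).
\bibitem{paninski} L. Paninski, Neural Computation {\bf 15}, 1191 (2003).
\bibitem{vv11} G. Valiant and P. Valiant, Estimating the unseen, Proc. STOC
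2011; The power of linear estimators, Proc. FOCS 2011.
\bibitem{wy} Y. Wu and P. Yang, IEEE Trans. Inf. Theory {\bf 62}, 3702 (2016).
\bibitem{jvhw} J. Jiao, K. Venkat, Y. Han and T. Weissman, IEEE Trans. Inf.
Theory {\bf 61}, 2835 (2015).
\bibitem{ho} Y. Hao and A. Orlitsky, Data amplification: instance-optimal
property estimation, arXiv:1903.01432 (2019).
\bibitem{donoho} D. L. Donoho, Ann. Statist. {\bf 16}, 1390 (1988).
\bibitem{ms} D. McAllester and K. Stratos, Formal limitations on the
measurement of mutual information, Proc. AISTATS 2020, arXiv:1811.04251.
\bibitem{harris} B. Harris, Ann. Math. Statist. {\bf 30}, 521 (1959).
\bibitem{ml} C. X. Mao and B. G. Lindsay, Ann. Statist. {\bf 35}, 917 (2007).
\bibitem{ds} T. Daley and A. D. Smith, Better lower bounds for missing species,
arXiv:1605.03294 (2016).
\bibitem{cwj} A. Chao, Y. T. Wang and L. Jost, Methods Ecol. Evol. {\bf 4},
1091 (2013).
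\bibitem{szego} G. Szeg\H{o}, {\it Orthogonal Polynomials}, 4th ed., Chapters
III and IV (Amer. Math. Soc., Providence 1975).
\bibitem{bd} R. Bojanic and R. DeVore, Enseign. Math. {\bf 12}, 139 (1966).
\bibitem{cgs} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, {\it Normal
Approximation by Stein's Method} (Springer, Berlin 2011).
\bibitem{cl} E. Carneiro and F. Littmann, Adv. Math. {\bf 260}, 281 (2014).
\end{thebibliography}
\end{document}
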